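# AN INTERVAL SECANT METHOD WITH THE OPTIMAL GLOBAL CONVERGENCE FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Given bounds $0<a\le f'\le b$, Neumaier's interval secant method guarantees the radius factor $2q=1-a/b$ per step and R-order $1.618$. We give a method, also using one function value per step, for which any $k$ consecutive steps have the factor $2q^k$ instead of $(2q)^k$. Its R-order is at least $1.618$ for $C^2$ functions and, if all previous values are used, at least $2$ for analytic functions. Neither $q$ nor the constant $2$ can be lowered by a deterministic method that converges superlinearly for all smooth functions. For systems whose Jacobians lie in any known regular interval matrix, $k$ evaluations reduce the volume of an enclosure by $2^{-k}$, with superlinear convergence if the Jacobian is Lipschitz. The result for systems counts evaluations only, not arithmetic.

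---

Let $f$ be a continuously differentiable function with a zero $x^*$ in the interval $x=[\underline x,\bar x]$, and let an interval $m=[a,b]$ with $0<a<b$ be known which contains all values of $f'$. We call such an $f$ *admissible*; for decreasing functions one passes to $-f$. Any evaluation points $t_i\in x$ yield enclosures of $x^*$ by

$$x_0:=x,\qquad x_{i+1}:=(t_i-f(t_i)/m)\cap x_i. \tag{1}$$

Put $q:=\frac12(1-a/b)$. Evaluation at midpoints multiplies the radius by at most $q$ in each step [1], but in general converges only linearly. Neumaier [8] evaluates at the secant point, projected onto $x_i$. For $f\in C^2$ he obtains R-order $\frac12(1+\sqrt5)$, but the guaranteed factor becomes $2q$. This can be far worse: for $m=[1,100]$, a gain of ten digits is guaranteed after about 2300 steps with the factor $2q$, and after 33 steps with $q$.

In this note we show that the factor $q$ can be kept together with the full local order (Theorem 1), and that the resulting bounds are sharp (Theorem 2). We then extend the result to systems, assuming of the interval Jacobian only that it is regular (Theorem 3). The scalar method adapts the truncation and budget ideas of Oliveira and Takahashi [11], and the method for systems adapts the balanced points of Chen, Li and Yannakakis [5].

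We write $\check x_i$ and $\varrho_i$ for the midpoint and radius of $x_i$. A null sequence has *R-order at least $\kappa$* if its $i$th term is bounded by $\theta^{\kappa^i}$ for some $\theta<1$ and all large $i$. All iterations stop when the enclosure is a single point; later radii and volumes are then taken as zero, and statements about orders concern runs which do not stop. Arithmetic is exact throughout.

PROPOSITION 1. *Let $t_i\in x_i$ and $f(t_i)\ne0$, and let $\ell_i$ be the distance from $t_i$ to the endpoint of $x_i$ on the side of $x^*$. Then $t_i\notin x_{i+1}$ and*

$$\varrho_{i+1}\le q\ell_i,\qquad \varrho_{i+1}\le (qb/a)\,|t_i-x^*|. \tag{2}$$

*The first bound is attained if and only if $|f(t_i)|=a\ell_i$.*

PROOF. Put $y:=|f(t_i)|$. The interval $x_{i+1}$ consists of the points on the side of $x^*$ whose distance from $t_i$ lies between $y/b$ and $\min(y/a,\ell_i)$. Hence $2\varrho_{i+1}=\min(2qy/a,\ \ell_i-y/b)$. The unique maximum of this expression is $2q\ell_i$, at $y=a\ell_i$. The second bound follows from $y\le b|t_i-x^*|$. ∎

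We call an admissible $f$ *extremal* if the choice $t_i=\check x_i$ for all $i$ gives $\varrho_i=q^i\varrho_0$ for all $i$. This is a very restrictive property.

PROPOSITION 2. *If $f$ is extremal, then $f'(x^*)=a$ or $f'(x^*)=a(1+q)/(1-q)$. Both cases occur.*

PROOF. By Proposition 1, $|f(\check x_i)|=a\varrho_i$, and $x_{i+1}$ shares with $x_i$ the endpoint on the side of $x^*$. Therefore $u_i:=|x^*-\check x_i|/\varrho_i$ tends to $u:=a/f'(x^*)$ and satisfies

$$qu_{i+1}=|u_i-(1-q)|.$$

The fixed points of this recursion are $1$ and $(1-q)/(1+q)$. For either value $u$, a linear function with slope $a/u\in m$ and $|x^*-\check x_0|=u\varrho_0$ is extremal. ∎

To estimate the zero we use inverse interpolation with memory $p$, where $2\le p\le\infty$ (see [14]). Put $J_i:=\{j:\max(0,i-p)\le j<i\}$. For $i\ge1$ and distinct $t_j$, let $P_i$ be the polynomial of degree less than $|J_i|$ with $P_i(f(t_j))=t_j$ for $j\in J_i$. Let $r_i$ be the point of $x_i$ nearest to $P_i(0)$, and put $r_0:=\check x_0$. For $p=2$ and $i\ge 2$, $r_i$ is the projected secant point.

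We say that $f$ is *$p$-smooth* if $f\in C^p(x)$ in the case $p<\infty$, and if $f$ is analytic in a neighbourhood of $x$ in the case $p=\infty$.

PROPOSITION 3. *For every admissible $p$-smooth $f$ there is a constant $M\ge1$ with*

$$|r_i-x^*|\le\prod_{j\in J_i}\bigl(M|f(t_j)|\bigr)\qquad(i\ge1). \tag{3}$$

PROOF. The inverse $g$ of $f$ is $p$-smooth on the compact interval $f(x)$. Hence for some $M\ge1$ we have $|g^{(k)}|\le k!\,M^k$ for all integers $1\le k\le p$; for $p=\infty$ this follows from Cauchy's estimates. The interpolation remainder formula gives (3) for $P_i(0)$, and projection onto $x_i\ni x^*$ does not increase the error. ∎

The algorithm carries a number $\beta_i$, the largest distance from $t_i$ to an endpoint of $x_i$ that we can afford. It moves from the midpoint towards $r_i$, but stops short by a guess of the error (3). The constant $K_i$ in this guess is doubled whenever the zero has been passed.

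*Budgeted interval method* (parameters $p$ and $\varepsilon\in[0,1]$):

Put $x_0:=x$, $\beta_0:=(1+\varepsilon)\varrho_0$, $K_0:=1$. For $i=0,1,2,\dots$ do:

1. Put $\omega_i:=\prod_{j\in J_i}(K_i|f(t_j)|)$ and $d_i:=\max(0,\,|r_i-\check x_i|-\omega_i)$.
2. If $d_i\ge\beta_i-\varrho_i$, replace $d_i$ by $\frac12(\beta_i-\varrho_i)$ (the step is *curtailed*).
3. Put $t_i:=\check x_i+d_i\operatorname{sign}(r_i-\check x_i)$ and compute $x_{i+1}$ from (1).
4. Put $\beta_{i+1}:=\min(q\beta_i,\,2\varrho_{i+1})$.
5. If $(t_i-\check x_i)f(t_i)>0$ (the step *overshoots*), put $K_{i+1}:=2K_i$; otherwise put $K_{i+1}:=K_i$.

Each step needs one value of $f$, and no bound for a higher derivative is required. For finite $p$ let $\kappa_p$ be the positive root of $\kappa^p=\kappa^{p-1}+\dots+\kappa+1$, so that $\kappa_2=\frac12(1+\sqrt5)$. Put $\kappa_\infty:=2$.

THEOREM 1. (a) *For every admissible $f$ and all $i,k\ge0$, the budgeted interval method satisfies*

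$$\varrho_{i+k}\le2q^k\varrho_i,\qquad \varrho_k\le(1+\varepsilon)q^k\varrho_0. \tag{4}$$

(b) *Let $f$ be admissible and $p$-smooth, and suppose that $\varepsilon>0$ or that $f$ is not extremal. Then $t_i\to x^*$ and $\varrho_i\to0$ with R-order at least $\kappa_p$. For $p=2$ there is a constant $C$ with*

$$|t_{i+1}-x^*|\le C\,|t_i-x^*|\,|t_{i-1}-x^*|\qquad(i\ge1). \tag{5}$$

PROOF. (a) Suppose that $\varrho_i\le\beta_i\le2\varrho_i$, as is true for $i=0$. Curtailing does not increase $d_i$, so $t_i$ lies between $\check x_i$ and $r_i$, hence in $x_i$. By Proposition 1 the points are therefore distinct. Step 2 ensures $\ell_i\le\varrho_i+d_i\le\beta_i$, and (2) gives $\varrho_{i+1}\le q\beta_i$. Thus $\varrho_{i+1}\le\beta_{i+1}\le2\varrho_{i+1}$. By induction, $\varrho_{i+k}\le\beta_{i+k}\le q^k\beta_i$, which implies (4).

(b) Put $\sigma_i:=\beta_i/\varrho_i\in[1,2]$. By (2),

$$\sigma_{i+1}\ge\min(2,\ \sigma_i\varrho_i/\ell_i). \tag{6}$$

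If $\sigma_i=1$ for all $i$, then $\varepsilon=0$, every $t_i$ is a midpoint, and step 4 gives $\varrho_{i+1}=q\varrho_i$. So $f$ is extremal, contrary to the hypothesis. Hence $\sigma_i>1$ for some $i$. For such an $i$, step 2 ensures $d_i<\beta_i-\varrho_i$, so that $\ell_i<\beta_i$ and $\sigma_{i+1}>1$. Thus $\sigma_i>1$ for all large $i$.

In an overshooting step we have $d_i>0$, the distance of $t_i$ from $r_i$ is at least $\omega_i$, and $t_i$ lies strictly between $x^*$ and $r_i$. Hence $|r_i-x^*|>\omega_i$, and (3) implies $K_i<M$. So only finitely many steps overshoot, and $K_i\le2M$ for all $i$.

Choose $i_0$ with $\sigma_{i_0}>1$ such that no step $i\ge i_0$ overshoots. For $i\ge i_0$ we have $\ell_i=\varrho_i-d_i$, so $\sigma_i$ is nondecreasing by (6). In a curtailed step $d_i/\varrho_i=\frac12(\sigma_i-1)$, whence

$$\sigma_{i+1}\ge\min\Bigl(2,\ \frac{\sigma_i}{1-\frac12(\sigma_{i_0}-1)}\Bigr).$$

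Infinitely many curtailed steps would therefore force $\sigma_i=2$ for all large $i$. But a step with $\sigma_i=2$ is not curtailed, since $\omega_i>0$ gives $d_i<\varrho_i=\beta_i-\varrho_i$ in step 1. So only finitely many steps are curtailed.

In all other steps $|t_i-r_i|\le\omega_i$. With $z_j:=2Mb|t_j-x^*|$ and $c:=\max(1,4Mb)$, (3) now gives

$$z_i\le c\prod_{j\in J_i}z_j\qquad\text{for all large }i. \tag{7}$$

The $z_j$ are positive, so for $p=2$ we obtain (5) after enlarging the constant to cover finitely many indices.

By (a), $z_j\to0$. If $p<\infty$, (7) implies $cz_i\le\prod_{j\in J_i}(cz_j)$ for large $i$. Choose $\theta<1$ such that $cz_j\le\theta^{\kappa_p^j}$ for $p$ consecutive large indices. By induction this holds for all later indices. If $p=\infty$, the right side $\Pi_i$ of (7) tends to zero, and $\Pi_{i+1}=\Pi_iz_i\le\Pi_i^2$ for large $i$. Hence $z_i\le\Pi_i\le\theta^{2^i}$ for some $\theta<1$ and large $i$. In both cases (2) transfers the order to the radii. ∎

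REMARK. For $p=2$, the case $k=1$ of (4) and inequality (5) are the two estimates in the theorem of [8]. The bounds for $k>1$ are thus obtained without giving up either. The order $\kappa_\infty=2$ is the upper limit which Brent, Winograd and Wolfe [4] proved for locally convergent iterations using function values only.

We next show that (4) cannot be improved. Fix $1\le s\le\infty$, and let $\mathcal F$ be the set of admissible functions of class $C^s$. This set is convex. A *rule* is any deterministic choice of $t_i\in x$ from the values observed so far. Part (i) below shows that these values justify no closed enclosure smaller than $x_i$, so nothing is lost by considering only the iteration (1).

PROPOSITION 4. *Let $f\in\mathcal F$ and $t_0,\dots,t_{i-1}\in x$ be such that $\varrho_i>0$. Let $\mathcal F_i$ consist of the functions in $\mathcal F$ which agree with $f$ at these points.*

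(i) *Every interior point $w$ of $x_i$ is the zero of a function in $\mathcal F_i$.*

(ii) *For every $t_i\in x$, we have $\ \sup_{\mathcal F_i}\varrho_{i+1}\ge q\min(\varrho_i+|t_i-\check x_i|,\ 2\varrho_i)$.*

PROOF. (i) Since $\varrho_i>0$, none of $t_0,\dots,t_{i-1}$ lies in $x_i$. Let $t'$ be the largest of them below $w$, if there is one. As $w$ is interior to $t'-f(t')/m$, the slope $-f(t')/(w-t')$ lies strictly between $a$ and $b$.

On $[t',w]$ replace $f'$ by $(1-\chi)f'+\chi\alpha$. Here $\chi$ is smooth, has values in $[0,1]$ and compact support in $(t',w)$, and equals $1$ outside a set of small measure. The mean of the new derivative is below that slope for $\alpha=a$ and above it for $\alpha=b$, so we can choose $\alpha\in m$ to make them equal. Proceed likewise to the right of $w$. The primitive which vanishes at $w$ belongs to $\mathcal F_i$.

(ii) By symmetry assume $t:=t_i\le\check x_i$. Take $\max(t,\underline x_i)<w'<w<\bar x_i$, and let $g,h\in\mathcal F_i$ have the zeros $w,w'$, respectively. Both are negative at $t$, and $|g(t)|\ge a(w-t)$.

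If $|h(t)|\le a(w-t)$, some convex combination of $g$ and $h$ has the value $-a(w-t)$ at $t$. For this function,

$$\varrho_{i+1}=\min\bigl(q(w-t),\ \tfrac12(w-\underline x_i)\bigr).$$

Otherwise $t-h(t)/m$ contains $[w',w]$, and $h$ gives $\varrho_{i+1}\ge\frac12(w-w')$. If $t\ge\underline x_i$, this second case does not arise for $w'$ near $t$, because $|h(t)|\le b(w'-t)$. Now let $w\to\bar x_i$ and $w'\to\max(t,\underline x_i)$, and use $2q<1$. ∎

THEOREM 2. *The following statements hold for every rule.*

(a) *For all $k$, we have $\sup_{\mathcal F}\varrho_k\ge q^k\varrho_0$.*

(b) *If the rule guarantees $\varrho_k\le q^k\varrho_0$ for all $k$ and all $f\in\mathcal F$, then equality holds for all $k$ and every extremal $f\in\mathcal F$.*

(c) *Let $k\ge1$ and $\mu<2$. If the rule guarantees $\varrho_{i+k}\le\mu q^k\varrho_i$ for all $i$ and all $f\in\mathcal F$, then for $f(t)=a(t-\underline x)$ it gives $\varrho_{i+1}\ge(2-\mu)q\varrho_i$ for all $i$.*

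PROOF. Repeated application of Proposition 4(ii) gives, for $k\ge1$ and $\varrho_i>0$,

$$\sup_{\mathcal F_i}\varrho_{i+k}\ge q^k\min(\varrho_i+|t_i-\check x_i|,\ 2\varrho_i). \tag{8}$$

This proves (a). In (b), if the first $i$ points are midpoints, then $\varrho_i=q^i\varrho_0$, and (8) with $k=1$ forces $t_i=\check x_i$. Induction completes the argument.

In (c), (8) forces $|t_i-\check x_i|\le(\mu-1)\varrho_i$. For the stated function, $\underline x_i=\underline x$ and $x_{i+1}=[\underline x,\ \underline x+2q(t_i-\underline x)]$. Hence $\varrho_{i+1}=q(t_i-\underline x)\ge q(2-\mu)\varrho_i$. ∎

Thus for $\varepsilon=0$ the budgeted method is minimax optimal for all $k$ simultaneously. Among $p$-smooth functions, it fails to converge superlinearly only where every rule with this guarantee fails. Any $\varepsilon>0$ removes these exceptions, and by (c) the constant $2$ in (4) cannot be lowered without losing superlinear convergence for a linear function.

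Minimax results of the type (a) go back to Chernous'ko [6] and, for scalar contractions, to Sikorski and Woźniakowski [13]; we do not claim (a) as new. The ITP method [11] combines the worst case of bisection, that is the factor $\frac12$, with orders up to $1.618$ under conditions on the start. It does not use $m$, whereas $q$ is always below $\frac12$ and tends to zero as $m$ narrows. The enclosure methods of [2] and [3] have orders $1.668\ldots$ and $1.839\ldots$ per evaluation. A remark in [8] reaches every order below $2$, with the factor $2q$. Wang, Chen and Xia [15] recently obtained minimax rates for concave functions when supergradients are also available. We know of no earlier method which combines the factor $q$ with superlinear convergence.

We now turn to systems. After scaling, the initial box is $x=[0,1]^n$. Let $A=[\check A-\Delta,\check A+\Delta]$ be an interval matrix which is *regular*, meaning that all its members are nonsingular. A map $f\in C^1(x,\mathbb R^n)$ is *admissible* if it has a zero $x^*\in x$ and $f'(t)\in A$ for all $t\in x$. We use the maximum norm, choose $\lambda,L>0$ with

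$$\lambda\|z\|\le\|Bz\|\le L\|z\|\qquad(B\in A,\ z\in\mathbb R^n),$$

and put $\gamma:=\lambda^2/(12L^2)$.

Let $\pi$ be the coordinatewise projection onto $x$, and extend $f$ by $f(t):=f(\pi t)+\check A(t-\pi t)$. A value of the extension costs one evaluation in $x$. We have $f(\pi t)=B'(\pi t-x^*)$ with $B'\in A$, and $\pi t-x^*=\Theta(t-x^*)$ with a diagonal matrix $0\le\Theta\le I$. Therefore $f(t)=B(t-x^*)$, where $B=B'\Theta+\check A(I-\Theta)\in A$. So for arbitrary $t_i\in\mathbb R^n$ the compact sets

$$X_0:=x,\qquad X_{i+1}:=\{w\in X_i:\ f(t_i)=B(t_i-w)\text{ for some }B\in A\}$$

contain $x^*$. This is the analogue of (1). For $w\in X_{i+1}$ we have

$$\|f(t_i)\|/L\le\|w-t_i\|\le\|f(t_i)\|/\lambda,\qquad \operatorname{diam}X_{i+1}\le2\|f(t_i)\|/\lambda. \tag{9}$$

We measure progress by a slightly thickened set. Let $D_i$ be the largest integer power of $2$ not exceeding $\operatorname{diam}X_i$, and put

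$$S_i:=\{v\in x:\operatorname{dist}(v,X_i)\le\gamma D_i\},\qquad V_i:=\operatorname{vol}S_i.$$

The set $S_i$ contains a cube of side $\gamma D_i$ and has diameter at most $3D_i$. Hence

$$V_0=1,\qquad V_{i+1}\le V_i,\qquad(\gamma D_i)^n\le V_i\le(3D_i)^n. \tag{10}$$

PROPOSITION 5. *There is a point $t_i$, depending only on $A$, $\lambda$, $L$ and $X_i$, such that $V_{i+1}\le\frac12V_i$ for every admissible $f$. If moreover $D_{i+1}<D_i$ and $D_{i+1}\le\frac14$, then*

$$\bigl(1+(\gamma/3)^n\bigr)V_{i+1}\le\tfrac12V_i. \tag{11}$$

PROOF. For $\nu=1,\dots,n$ put

$$g_\nu(z):=\min_{B\in A}(Bz)_\nu,\qquad G_\nu(z):=\max\bigl(0,\ g_\nu(z)-\tfrac12\lambda\|z\|\bigr).$$

Each $g_\nu$ has Lipschitz constant $L$. For $z\ne0$ there is a $\nu$ with $\max(g_\nu(z),g_\nu(-z))\ge\lambda\|z\|$. Otherwise, since the rows vary independently, we could assemble a $B\in A$ with $\|Bz\|<\lambda\|z\|$. Hence

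$$\phi_\nu(z):=G_\nu(z)\Big/\sum_{l=1}^n\bigl(G_l(z)+G_l(-z)\bigr)$$

is continuous for $z\ne0$, and $\sum_\nu(\phi_\nu(z)+\phi_\nu(-z))=1$.

Put $\Phi_\nu(z):=\phi_\nu(z)-\phi_\nu(-z)$. Then $\sum_\nu|\Phi_\nu|\le1$. Also $\Phi(z)^T\check Az\ge\frac12\lambda\|z\|$, because $\phi_\nu(z)>0$ implies $(\check Az)_\nu\ge\frac12\lambda\|z\|$. The map $H(t):=\int_{S_i}\Phi(t-v)\,dv$ is continuous by dominated convergence, and

$$t^T\check A^TH(t)\ge\bigl(\tfrac12\lambda(\|t\|-1)-L\bigr)V_i.$$

So the field $\check A^TH$ points outwards on a large sphere, and by Brouwer's theorem it has a zero. As $\check A$ is nonsingular, this is a point $t=t_i$ with $H(t)=0$.

Given $f(t)$, choose signs $s_\nu=\pm1$ with $s_\nu f_\nu(t)\ge0$, and put

$$\psi(v):=\sum_\nu\phi_\nu(s_\nu(v-t)).$$

Then $0\le\psi\le1$, and $H(t)=0$ implies $\int_{S_i}\psi=\frac12V_i$. Thus $\psi$ vanishes on at most half of the volume of $S_i$.

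We may assume $D:=D_{i+1}>0$. Let $S'$ be the set of points of $x$ within distance $\gamma\min(D_i,2D)$ of $X_{i+1}$, so that $S_{i+1}\subseteq S'\subseteq S_i$. We claim that $\psi=0$ on $S'$. If $w\in X_{i+1}$ and $f(t)=B(t-w)$ with $B\in A$, then

$$g_\nu(s_\nu(w-t))\le s_\nu(B(w-t))_\nu=-s_\nu f_\nu(t)\le0.$$

By (9), $\|w-t\|\ge\lambda D/(2L)$. For $\|v-w\|\le2\gamma D$ we obtain, using $\lambda\le L$,

$$g_\nu(s_\nu(v-t))-\tfrac12\lambda\|v-t\|\le(L+\tfrac12\lambda)\,2\gamma D-\frac{\lambda^2D}{4L}\le0.$$

This proves the claim, and so $V_{i+1}\le\operatorname{vol}S'\le\frac12V_i$.

Under the additional hypotheses, $S'$ is the $2\gamma D$-neighbourhood of $X_{i+1}$ in $x$, and $\operatorname{diam}X_{i+1}<\frac12$. So $X_{i+1}$ has distance more than $\frac14$ from one of the two faces of $x$ orthogonal to the first axis. Take $w\in X_{i+1}$ nearest to that face. Consider the points of $x$ whose first coordinate lies beyond that of $w$, towards the face, by an amount in $(\gamma D,2\gamma D]$, and whose other coordinates are within $\gamma D$ of those of $w$. They belong to $S'\setminus S_{i+1}$ and have volume at least $(\gamma D)^n\ge(\gamma/3)^nV_{i+1}$. This gives (11). ∎

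We call a step with this $t_i$ *balanced*. The gain in (11) pays for attempts at secant iteration, which we call *trials*. A trial beginning at index $i$ uses $\eta:=D_i^{1/(n+4)}\le\frac12$ and the lengths

$$h_j:=\eta^{j+3}\quad(0\le j\le n),\qquad h_j:=h_{j-1}h_{j-n-1}/\eta\quad(j>n).$$

These satisfy $h_j\le\eta h_{j-1}$, $h_n=D_i/\eta$ and $h_{n+1}=\eta D_i$. The trial points are

$$v_j:=y_j+h_ju_j\qquad(j=0,1,\dots).$$

Here $u_j$ is the coordinate vector with number $1+(j\bmod n)$, its sign chosen so that $v_j\in x$. For $j\le n$, $y_j$ is any point of $X_i$. For $j>n$, $y_j$ is the projection onto $x$ of the zero of the affine interpolant of $f$ at $v_{j-n-1},\dots,v_{j-1}$. It is undefined if the interpolant or its zero does not exist uniquely.

*Balanced secant method:*

1. Let $X_i$ be the current enclosure. If $D_i>2^{-n-4}$ or $V_i>2^{-i-n-2}$, make one balanced step and repeat step 1.
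2. Otherwise begin a trial. For $j=0,1,2,\dots$ put $t_{i+j}:=v_j$ and form $X_{i+j+1}$. Abandon the trial and return to step 1 as soon as $\|f(v_j)\|>2Lh_j$, or $V_{i+j+1}>2^{-i-j-2}$, or $y_{j+1}$ is undefined.

Let $\tau_n>1$ be the positive root of $\tau^{n+1}=\tau^n+1$; thus $\tau_1=\kappa_2$.

THEOREM 3. (a) *For every regular $A$ and every admissible $f$, the balanced secant method gives, after $k$ evaluations,*

$$\operatorname{vol}X_k\le2^{-k},\qquad\operatorname{diam}X_k\le24(L/\lambda)^2\,2^{-k/n}.$$

(b) *If in addition $f'$ is Lipschitz continuous, then $t_k\to x^*$ and $\operatorname{diam}X_k\to0$ with R-order at least $\tau_n$.*

(c) *For all $n,k\ge1$ and $\mu<1$ there is a regular $A$ with the following property. For every deterministic choice of $k$ evaluations in $x$, there is an admissible $f$ such that the zeros of the admissible $C^\infty$ maps with the same $k$ values cover a set of volume greater than $\mu2^{-k}$.*

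PROOF. (a) A balanced step halves $V_k$, and a trial point is evaluated at index $k$ only if $V_k\le2^{-k-1}$. Hence $V_k\le2^{-k}$ for all $k$. Now use (10) and $\operatorname{diam}X_k<2D_k$.

(b) Let $\Lambda$ be a Lipschitz constant of $f'$, and put $F:=f'(x^*)$ and $C:=\max(2,68n\Lambda/\lambda)$. We first show that a trial is never abandoned if its $\eta$ satisfies

$$n(C+2)\eta\le\tfrac12,\qquad 32n\Lambda\eta\le\lambda,\qquad 24L\eta\le\lambda\gamma. \tag{12}$$

We claim that all $y_j$ are defined and satisfy

$$\|y_j-x^*\|\le C\eta h_j,\qquad\text{and hence}\qquad\|v_j-x^*\|\le2h_j. \tag{13}$$

For $j\le n$ this follows from $\operatorname{diam}X_i<2D_i=2\eta h_n$. Let $j=k+1>n$, and assume (13) for smaller indices. Let $W$ be the matrix with columns $(v_l-v_k)/h_l$ for $k-n\le l<k$. Each column differs from $u_l$ by at most $(C+2)\eta$, and these $u_l$ form a signed permutation matrix. By (12), $\|W^{-1}\|\le2$, so the interpolant exists uniquely.

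Its linear part $Q$ satisfies

$$\|(Q-F)(v_l-v_k)\|=\|f(v_l)-f(v_k)-F(v_l-v_k)\|\le8\Lambda h_l^2.$$

Therefore $\|Q-F\|\le16n\Lambda h_{k-n}\le\frac12\lambda$, and $\|Q^{-1}\|\le2/\lambda$. The zero $z$ of the interpolant satisfies

$$Q(z-x^*)=(Q-F)(v_k-x^*)-\bigl(f(v_k)-F(v_k-x^*)\bigr).$$

The right side has norm at most $32n\Lambda h_{k-n}h_k+2\Lambda h_k^2\le34n\Lambda\eta h_j$. Projection onto $x$ does not increase the distance to $x^*$, so (13) follows.

By (13), $\|f(v_j)\|\le2Lh_j$ for all $j$. It remains to check that $V_{i+j}\le2^{-i-j-1}$. For $j\le n+1$ this follows from $V_i\le2^{-i-n-2}$. For $j=n+1+l$ with $l\ge1$, (9) gives

$$D_{i+j}\le4Lh_{j-1}/\lambda\le(4L/\lambda)\eta^lD_i.$$

By (10) and (12),

$$V_{i+j}\le\Bigl(\frac{12L\eta^l}{\lambda\gamma}\Bigr)^nV_i\le2^{-l}V_i\le2^{-i-j-1}.$$

So the trial is never abandoned.

Now suppose that every trial of the run is abandoned. By (a), $D_i\to0$, so (12) holds for every sufficiently late trial. Hence only finitely many trials are begun, and all late steps are balanced. Since $D_i$ decreases infinitely often, (11) gives $2^iV_i\to0$. But then step 1 eventually leads to another trial, a contradiction.

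Thus some trial continues forever. In it $\|f(v_j)\|\le2Lh_j$, so by (9) both $\|v_j-x^*\|$ and $\operatorname{diam}X_{i+j+1}$ are at most $4Lh_j/\lambda$. Write $h_j=\eta^{1+\alpha_j}$. Then $\alpha_j\ge1$ for $j\le n$, and $\alpha_j=\alpha_{j-1}+\alpha_{j-n-1}$ for $j>n$. By induction $\alpha_j\ge\tau_n^{j-n}$, which proves (b).

(c) Take small $a,\delta>0$, and put $q:=\frac12(1-a)$ and $N:=2/(\delta q^k)$. Let $A$ have the diagonal $([a,1],1,\dots,1)$, the entries $[-N,N]$ in the rest of the first column, and zeros elsewhere. It is triangular and regular.

On the maps $f(\xi)=(\varphi(\xi_1),\xi_2,\dots,\xi_n)$, the given choice of points induces a scalar rule for $\varphi$ on $[0,1]$. By Theorem 2(a), for some $\varphi\in C^\infty$ the scalar enclosure $x_k$ has length at least $(1-\delta)q^k$. It contains the first coordinate of no evaluation point.

Let $w\in x$ be such that $w_1\in x_k$ has distance at least $\delta q^k$ from both endpoints. By Proposition 4(i) there is an admissible $\tilde\varphi\in C^\infty$ with the observed values and the zero $w_1$. Choose a smooth $\chi$ which vanishes outside $x_k$ and satisfies $\chi(w_1)=1$ and $|\chi'|\le N$. Then

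$$\bigl(\tilde\varphi(\xi_1),\ \xi_2-w_2\chi(\xi_1),\ \dots,\ \xi_n-w_n\chi(\xi_1)\bigr)$$

is admissible, has the same $k$ values as $f$, and vanishes at $w$. These $w$ cover a volume of at least $(1-3\delta)q^k$, which exceeds $\mu2^{-k}$ when $a$ and $\delta$ are small. ∎

REMARK. By (c), the bound $2^{-k}$ is the best one valid for all regular $A$. For an individual $A$ with $n>1$ we have not determined the optimal factor. Theorem 3 bounds only the number of evaluations: it assumes that volumes and the zeros of $H$ are available exactly, and we do not claim an efficient way of computing them.

The convergence theorems known to us for interval iterations on systems [9, 10] work with boxes and need little arithmetic. They require more than regularity, typically that $|\check A^{-1}|\Delta$ has spectral radius below $1$. This excludes, for example, the regular matrix with rows $([0,2],1)$ and $(-1,[0,2])$, which Theorem 3 covers.

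Halving a candidate set at a point supplied by Brouwer's theorem, while protecting a neighbourhood of the solution, is due to Chen, Li and Yannakakis [5] for contractions in the maximum norm. Haslebacher, Lill, Schnider and Weber [7] treat $\ell_p$-contractions with the factor $n/(n+1)$. In Proposition 5 the weights $\phi_\nu$ replace the pyramids of [5], and the strict gain (11) is what permits superlinear convergence with no loss in the bound $2^{-k}$. The number $\tau_n$ is the classical order of the sequential secant method for points in general position [12]; here the displacements $h_ju_j$ enforce general position.
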